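# Superlinear convergence of a monotone primal-dual interior point trust region method at regular KKT points with an active bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita, Yabe and Tanabe added a nonmonotone procedure to their interior point trust region method to protect Newton steps from the Maratos effect of the $l_1$ barrier-penalty function. We ask whether the effect occurs there at all. Suppose that the iterates converge to a KKT point with nonsingular primal-dual Jacobian and $p\ge1$ active bounds, and that the penalty parameter exceeds the size of the equality multipliers. Under suitable parameter updates, we prove that the method without the procedure eventually takes one full Newton step per barrier parameter and converges superlinearly or quadratically. No correction step is used. In the local phase at most one outer iteration is exceptional. None is exceptional if the constant in the inner stopping test is less than $\sqrt p$, and this bound is sharp. Under the same bound, we prove a descent result for real analytic problems with bounded multipliers that needs no constraint qualification, strict complementarity or second order condition. Finally, we give quadratic programs on which every sufficiently accurate solution of a strictly convex first barrier problem leads monotonically to a saddle point.

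## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ \ x\ge0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are twice continuously differentiable. We follow the notation of Yamashita, Yabe and Tanabe [16]. Thus $w=(x,y,z)$, $L(w)=f(x)-y^tg(x)-z^tx$, $A(x)$ is the Jacobian of $g$, $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^t$. We call $w$ interior if $x>0$ and $z>0$. Put

$$r_0(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZe\end{pmatrix},\qquad \hat e=\begin{pmatrix}0\\0\\e\end{pmatrix},\qquad r(w,\mu)=r_0(w)-\mu\hat e .$$

An interior solution of $r(w,\mu)=0$ is a barrier KKT point. The Newton step $\Delta w$ for this equation solves

$$J(w)\Delta w=-r(w,\mu),\qquad J(w)=\begin{pmatrix}G&-A(x)^t&-I\\ A(x)&0&0\\ Z&0&X\end{pmatrix},\qquad G=\nabla_x^2L(w). \tag{1.2}$$

For a sequence $\mu_k\downarrow0$ and a constant $M_c>0$, Algorithm IPTR of [16] generates interior points with

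$$\|r(w_{k+1},\mu_k)\|\le M_c\mu_k . \tag{1.3}$$

Its inner trust region method, Algorithm TR, decreases the barrier-penalty function

$$F(x,\mu)=f(x)-\mu\sum_{i=1}^n\log x_i+\rho\|g(x)\|_1 . \tag{1.4}$$

In SQP methods, an $l_1$ penalty function may increase along Newton steps arbitrarily near a solution. This is the Maratos effect [11]. The usual remedies are second order corrections [7] and nonmonotone acceptance [4], and interior point methods have inherited both. Correction steps are used in [2, 12, 13], and Algorithm IPTR tries a nonmonotone Newton step after each reduction of $\mu$. Other authors obtain unit steps with a different merit function [15] or a modified method [1]. The local analyses [3, 8, 9, 14] prove fast convergence without subjecting the step to a test on (1.4).

The superlinear convergence theorem of [16, Theorem 8] has two unusual hypotheses: some bound is active at the solution, and $M_c<1$. They enter through estimates needed for the nonmonotone procedure. This suggests a question. *Can the Maratos effect occur at all under these hypotheses?*

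We show that it cannot. If $p$ bounds are active, the Newton step taken after the reduction from $\mu_{k-1}$ to $\mu_k$ gains about $p\mu_{k-1}$ by approaching those bounds, while the curvature of the constraints costs only $O(\mu_{k-1}^2)$. On the exact central path, the expansion $f(x(\mu))-f(x^*)\sim p\mu$ is classical [6]. For the points allowed by (1.3), a gain of this order is guaranteed when $M_c<\sqrt p$, and may be absent otherwise.

For larger $M_c$ we use a second observation. A step can be rejected only if the active variables already have the size required by the new barrier parameter. Monotonicity keeps them at that size, and so the next Newton step is accepted. Hence the nonmonotone procedure can be deleted for every $M_c$. The restriction $\tau_1>\sqrt2-1$ on the update exponent in [16] disappears, and quadratic convergence becomes available. We know of no earlier superlinear convergence theorem for an interior point method that tests uncorrected Newton steps monotonically on (1.4) and allows arbitrary constraint curvature.

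Section 2 proves this result, and Section 3 shows that the bound $\sqrt p$ is sharp. Section 4 treats solutions without active bounds, and Section 5 treats degenerate analytic problems. Section 6 shows a cost of the same mechanism: the gain at the bounds also hides negative curvature.

Throughout, $\|\cdot\|$ is the $l_2$ norm, $k$ counts outer iterations, and $\varepsilon_k=\|r_0(w_k)\|$. For a given point $x^*\ge0$ we put $I^*=\{i\mid x^*_i=0\}$ and $p=|I^*|$. Condition (1.3) implies

$$(\sqrt n-M_c)\mu_{k-1}\le\varepsilon_k\le(\sqrt n+M_c)\mu_{k-1}. \tag{1.5}$$

## 2 Monotone method and its superlinear convergence

### 2.1 Algorithm

We first recall what is needed about Algorithm TR. At an interior point $w$, let $Q=G+X^{-1}Z$ and

$$\begin{aligned}
\Delta F(x;s)&=F(x+s,\mu)-F(x,\mu),\\
\Delta F_l(x;s)&=(\nabla f(x)-\mu X^{-1}e)^ts+\rho\big(\|g(x)+A(x)s\|_1-\|g(x)\|_1\big),\\
\Delta F_q(x;s)&=\Delta F_l(x;s)+\tfrac12s^tQs .
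\end{aligned}$$

Let $J_D(w)$ be $J(w)$ with $G$ replaced by a symmetric positive definite matrix $D$, and let $\Delta w_{SD}=-J_D(w)^{-1}r(w,\mu)$. Given a radius $\delta$ and $\gamma\in(0,1)$, the trial step $s$ must satisfy

$$\|s\|\le\delta,\qquad x+s\ge(1-\gamma)x,\qquad \Delta F_q(x;s)\le\tfrac12\Delta F_q(x;\alpha^*\Delta x_{SD}), \tag{2.1}$$

where $\alpha^*\in[0,1]$ is the Cauchy step size.

As in (Q3) and (Q4) of [16], we suppose that $G$ is not modified and that $s=\Delta x$ is chosen whenever it satisfies (2.1). In [16], $G$ is modified only if $\|\Delta x\|\le M\|\Delta x_{SD}\|$ fails for a given constant $M$. Since $J(w)(\Delta w-\Delta w_{SD})=((D-G)\Delta x_{SD},0,0)$, this does not happen near a point where $J$ is nonsingular, provided that $M$ is large.

We use only two properties of Algorithm TR.

**(T1)** Its iterates are interior, and $F(\cdot,\mu)$ never increases along them. It stops at the first iterate with $\|r(w,\mu)\|\le M_c\mu$.

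**(T2)** The iterate following $w$ is $w+\Delta w$ if $s=\Delta x$ satisfies (2.1), $\Delta F(x;\Delta x)\le0$, and

$$\mu/M_L\le(x+\Delta x)_i(z+\Delta z)_i\le M_U\mu,\qquad i=1,\dots,n. \tag{2.2}$$

Here $M_L,M_U>1$ are the constants of the dual step size rule.

Deleting the nonmonotone procedure from Algorithm IPTR leaves the following method.

**Algorithm M**

**Step 0.** Choose $\rho,M_c,\delta_0>0$. Take $\mu_{-1}>0$ and an interior $w_0$ with $\|r(w_0,\mu_{-1})\|\le M_c\mu_{-1}$. Set $k=0$.

**Step 1.** Choose $\mu_k\in(0,\mu_{k-1})$ and $\gamma_k\in(0,1)$.

**Step 2.** Run Algorithm TR from $w_k$ with $\mu_k$, $\gamma_k$ and initial radius $\delta_0$. Let $w_{k+1}$ be its output.

**Step 3.** Increase $k$ by one and return to Step 1. □

The global theory of [16] applies unchanged. Its Theorem 1 shows that Step 2 terminates under its Assumption G, and its Theorem 3 uses only (1.3) and boundedness of $\{x_k\}$ and $\{y_k\}$. We therefore consider infinite runs with $\mu_k\downarrow0$.

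We call iteration $k$ a *Newton iteration* if Step 2 makes exactly one inner iteration, $w_{k+1}=w_k+\Delta w_k$, and $F(x_{k+1},\mu_k)<F(x_k,\mu_k)$.

### 2.2 Acceptance of the Newton step

Let $w^*=(x^*,y^*,z^*)$ be a KKT point of (1.1).

**Assumption R**

**(R1)** The second derivatives of $f$ and $g$ satisfy a Lipschitz condition at $x^*$.

**(R2)** The point $w^*$ is regular, that is, $J(w^*)$ is nonsingular.

**(R3)** $\rho>\|y^*\|_\infty$, and the eigenvalues of the matrices $D$ lie in a fixed compact subinterval of $(0,\infty)$. □

Condition (R2) is equivalent to three conditions together: linear independence of the active constraint gradients, strict complementarity, and nonsingularity of the reduced Hessian. The reduced Hessian need not be positive definite. The first two conditions make $J_D(w^*)$ nonsingular as well.

Fix a closed ball $V$ centered at $w^*$ on which the following hold:

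- $J^{-1}$ and $J_D^{-1}$ are uniformly bounded, and $\|w-w^*\|=O(\|r_0(w)\|)$;
- $\|y\|_\infty\le\rho$;
- $x_i\ge x_i^*/2$ for $i\notin I^*$, and $z_i^*/2\le z_i\le2z_i^*$ for $i\in I^*$.

For an interior $w$ with $\varepsilon=\|r_0(w)\|$, we call $(w,\mu,\gamma)$ *$\eta$-admissible* if

$$\varepsilon^2\le\eta\mu,\qquad \mu\le\eta\varepsilon,\qquad(1-\gamma)\varepsilon\le\eta\mu. \tag{2.3}$$

These inequalities imply $\varepsilon\le\eta^2$ and $1-\gamma\le\eta^2$.

In the next three lemmas, Assumption R holds and $\eta$ is sufficiently small. The constants in $O(\cdot)$ do not depend on $\eta,w,\mu,\gamma$. They and the threshold for $\eta$ depend only on the dimensions, the constants of the algorithm, the radius of $V$, a lower bound for $\min_i(x_i^*+z_i^*)$, and bounds on $V$ for the variables, derivatives, Lipschitz constants and inverses.

The first lemma is a form of the standard local estimate; compare [3, 8, 14] and [16, Theorem 4].

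**Lemma 1** *Let $w\in V$, let $(w,\mu,\gamma)$ be $\eta$-admissible, and put $w^+=w+\Delta w$. Then $w^+$ is interior and belongs to $V$, $x^+\ge(1-\gamma)x$, and*

$$\|\Delta w\|+\|\Delta w_{SD}\|=O(\varepsilon),\qquad \|r(w^+,\mu)\|=O(\eta\mu),\qquad \|w^+-w^*\|=O(\mu),$$

$$z_i^*x_i^+=\mu(1+O(\eta)),\qquad i\in I^*. \tag{2.4}$$

*Proof.* The first estimate follows from $\|r(w,\mu)\|\le\varepsilon+\sqrt n\mu=O(\varepsilon)$. The segment from $w$ to $w^+$ therefore lies within $O(\varepsilon)$ of $w^*$, and hence in $V$. By (1.2) and (R1),

$$r(w^+,\mu)=\int_0^1\big(J(w+\sigma\Delta w)-J(w)\big)\Delta w\,d\sigma=O(\varepsilon^2)=O(\eta\mu).$$

Thus $\|w^+-w^*\|=O(\|r_0(w^+)\|)=O(\mu)$, and $x_i^+z_i^+=\mu(1+O(\eta))$ for all $i$.

For $i\in I^*$ we have $z_i^+=z_i^*+O(\mu)>0$, which gives (2.4). Moreover $(1-\gamma)x_i=O((1-\gamma)\varepsilon)=O(\eta\mu)<x_i^+$. For $i\notin I^*$ we have $x_i^+\ge x_i^*/2>(1-\gamma)x_i$, and hence $z_i^+>0$. □

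Define

$$\psi(\theta)=\theta-1-\log\theta,\qquad P(v)=\rho\|v\|_1+(y^*)^tv,$$

$$E(x,\mu)=\mu\sum_{i\in I^*}\psi\Big(\frac{z_i^*x_i}{\mu}\Big)+P(g(x)).$$

Every term of $E$ is nonnegative, and $P(v)\ge(\rho-\|y^*\|_\infty)\|v\|_1$.

**Lemma 2** *There is a function $F_0(\mu)$ such that, for interior $w\in V$ and $\mu>0$,*

$$F(x,\mu)=F_0(\mu)+E(x,\mu)+O\big(\|x-x^*\|^2+\mu\|x-x^*\|\big).$$

*Proof.* Since $\nabla_xL(w^*)=0$ and $L(w^*)=f(x^*)$,

$$f(x)+\rho\|g(x)\|_1=L(x,y^*,z^*)+(z^*)^tx+P(g(x))=f(x^*)+\sum_{i\in I^*}z_i^*x_i+P(g(x))+O(\|x-x^*\|^2).$$

For $i\in I^*$ we have the identity

$$z_i^*x_i-\mu\log x_i=\mu\psi(z_i^*x_i/\mu)+\mu+\mu\log(z_i^*/\mu).$$

For $i\notin I^*$ we have $\mu\log x_i=\mu\log x_i^*+O(\mu\|x-x^*\|)$. Collect the terms independent of $x$ into $F_0(\mu)$. □

**Lemma 3** *Let $w_k\in V$ and let $(w_k,\mu_k,\gamma_k)$ be $\eta$-admissible. If $E(x_k,\mu_k)\ge\mu_k$, then iteration $k$ is a Newton iteration.*

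*Proof.* We omit the index $k$ and write $d=\Delta x$, $E=E(x,\mu)$. Algorithm TR does not stop at $w$, because $\|r(w,\mu)\|\ge(\eta^{-1}-\sqrt n)\mu>M_c\mu$. Lemma 1 gives the first two conditions of (2.1), condition (2.2), and the stopping test at $w^+$. By (T1) and (T2), it remains to prove strict descent and the third condition of (2.1).

Lemma 1 gives $E(x^+,\mu)=O(\eta\mu)$. The remainders in Lemma 2 at $x$ and $x^+$ are $O(\varepsilon^2)=O(\eta\mu)$. Therefore

$$\Delta F(x;d)=-E+O(\eta\mu)<0. \tag{2.5}$$

Eliminating $\Delta z$ from (1.2) gives

$$\nabla f(x)-\mu X^{-1}e=A(x)^ty^+-Qd,\qquad A(x)d=-g(x). \tag{2.6}$$

Since $(y^+-y^*)^tg(x)=O(\varepsilon^2)$, it follows that

$$-\Delta F_q(x;d)=\tfrac12d^tQd+P(g(x))+O(\varepsilon^2). \tag{2.7}$$

Put $\theta_i=z_i^*x_i/\mu$ and $\theta_i^+=z_i^*x_i^+/\mu=1+O(\eta)$ for $i\in I^*$. Then

$$d^tQd=\mu\sum_{i\in I^*}\frac{z_i}{z_i^*}\,\frac{(\theta_i-\theta_i^+)^2}{\theta_i}+O(\varepsilon^2). \tag{2.8}$$

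Note that $(\theta-1)^2/\theta=\psi(\theta)+\psi(1/\theta)\ge\psi(\theta)$. If $|\theta_i-1|\ge2|\theta_i^+-1|$, this gives $(\theta_i-\theta_i^+)^2/\theta_i\ge\psi(\theta_i)/4$. Otherwise $\psi(\theta_i)=O(\eta^2)$. Using $z_i\ge z_i^*/2$, we obtain

$$-\Delta F_q(x;d)\ge E/16-O(\eta\mu)\ge\mu/32. \tag{2.9}$$

Now let $s=\alpha^*\Delta x_{SD}$ and $v=g(x)+A(x)s=A(x)(s-d)$. By (2.6),

$$\Delta F_q(x;s)-\Delta F_q(x;d)=\tfrac12(s-d)^tQ(s-d)+\rho\|v\|_1+(y^+)^tv\ \ge\ -\tfrac12\|G\|\,\|s-d\|^2 .$$

The last expression is $O(\varepsilon^2)=O(\eta\mu)$. Together with (2.9), this yields $\Delta F_q(x;s)\ge2\Delta F_q(x;d)$, which is the third condition of (2.1). □

### 2.3 Superlinear convergence

We can now prove the main result.

**Theorem 1** *Let Assumption R hold with $p\ge1$, and let $M_c>0$ be arbitrary. There is $\eta>0$ such that the following statements hold for every run of Algorithm M in which $(w_k,\mu_k,\gamma_k)$ is $\eta$-admissible for all $k\ge K$.*

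*(1) If $w_K,w_{K+1}\in V$, then every iteration $k\ge K+1$ is a Newton iteration.*

*(2) If $M_c<\sqrt p$ and $w_K\in V$, then every iteration $k\ge K$ is a Newton iteration.*

*In both cases $w_k\to w^*$ and $\|w_{k+1}-w^*\|=O(\mu_k)$.*

*Proof.* By (1.5) and (2.3),

$$\mu_k\le\eta(\sqrt n+M_c)\mu_{k-1},\qquad k\ge K. \tag{2.10}$$

(1) Suppose that $k\ge K$ and $w_k,w_{k+1}\in V$. We claim that

$$z_i^*(x_{k+1})_i\ge\mu_k/21,\qquad i\in I^*. \tag{2.11}$$

If $E(x_k,\mu_k)\ge\mu_k$, this follows from Lemma 3 and (2.4).

Suppose instead that $E(x_k,\mu_k)<\mu_k$. Whatever steps Algorithm TR takes, (T1) gives $F(x_{k+1},\mu_k)\le F(x_k,\mu_k)$. Also $\|x_k-x^*\|=O(\varepsilon_k)$, and $\|x_{k+1}-x^*\|=O(\mu_k)$ by (1.5). Applying Lemma 2 at both points, we get

$$E(x_{k+1},\mu_k)\le E(x_k,\mu_k)+O(\eta\mu_k)\le2\mu_k .$$

Hence each $\theta=z_i^*(x_{k+1})_i/\mu_k$ with $i\in I^*$ satisfies $\psi(\theta)\le2$. This forces $\theta>\exp(-3)>1/21$, and (2.11) is proved.

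For small $\eta$, (2.10) and (2.11) give $z_i^*(x_{k+1})_i/\mu_{k+1}\ge4$ for $i\in I^*$. Since $p\ge1$ and $\psi>1$ on $[4,\infty)$, we have $E(x_{k+1},\mu_{k+1})\ge\mu_{k+1}$. Iteration $k+1$ is therefore a Newton iteration by Lemma 3, and $w_{k+2}\in V$ by Lemma 1. Statement (1) follows by induction.

(2) By (1.3) and the Cauchy–Schwarz inequality,

$$\sum_{i\in I^*}(x_K)_i(z_K)_i\ge(p-\sqrt p\,M_c)\mu_{K-1}.$$

Thus $z_i^*(x_K)_i\ge\frac12(1-M_c/\sqrt p)\mu_{K-1}$ for some $i\in I^*$. By (2.10), this is at least $4\mu_K$ when $\eta$ is small. So iteration $K$ is a Newton iteration, $w_{K+1}\in V$, and (1) applies.

In both cases the iterates stay in $V$, and $\|w_{k+1}-w^*\|=O(\varepsilon_{k+1})=O(\mu_k)$. □

Consider now the parameter rule of [16]. For large $k$, let

$$\mu_k=\xi_k\varepsilon_k^{1+\tau_1},\qquad 1-\gamma_k=\kappa\xi_k\varepsilon_k^{\tau_2}, \tag{2.12}$$

where $\tau_1,\tau_2,\kappa>0$ and $\xi_k$ stays in a compact subinterval of $(0,\infty)$.

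**Corollary 1** *Let Assumption R hold with $p\ge1$, and let Algorithm M use (2.12). Suppose that $w_k\to w^*$. If $M_c<\sqrt p$, it suffices that $w^*$ is an accumulation point.*

*(1) If $0<\tau_1<\min(1,\tau_2)$, all late iterations are Newton iterations, and $w_k\to w^*$ with Q-order at least $1+\tau_1$. Moreover,*

$$\frac{\Delta F(x_k;\Delta x_k)}{\mu_{k-1}}\to-p,\qquad \frac{\Delta F(x_k;\Delta x_k)}{\Delta F_l(x_k;\Delta x_k)}\to1,\qquad\frac{\Delta F(x_k;\Delta x_k)}{\Delta F_q(x_k;\Delta x_k)}\to2,\qquad\frac{\Delta x_k^tQ_k\Delta x_k}{\|\Delta x_k\|^2}\to\infty. \tag{2.13}$$

*(2) If $\tau_1=1<\tau_2$ and $\xi_k\ge1/\eta$, with $\eta$ as in Theorem 1, all late iterations are Newton iterations, and $w_k\to w^*$ Q-quadratically.*

*Proof.* We have $\varepsilon_k\to0$ by (1.5), and

$$\frac{\varepsilon_k^2}{\mu_k}=\frac{\varepsilon_k^{1-\tau_1}}{\xi_k},\qquad\frac{\mu_k}{\varepsilon_k}=\xi_k\varepsilon_k^{\tau_1},\qquad\frac{(1-\gamma_k)\varepsilon_k}{\mu_k}=\kappa\varepsilon_k^{\tau_2-\tau_1}.$$

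Hence (2.3) holds for large $k$ in both cases. Theorem 1 and $\varepsilon_k=O(\|w_k-w^*\|)$ give everything except (2.13).

In case (1), (2.3) holds with a sequence $\eta_k\to0$ in place of $\eta$. Lemma 1 at iteration $k-1$ gives $g(x_k)=o(\mu_{k-1})$ and $z_i^*(x_k)_i\sim\mu_{k-1}$ for $i\in I^*$. Thus $\theta_i\sim\mu_{k-1}/\mu_k\to\infty$ and $E(x_k,\mu_k)\sim p\mu_{k-1}$. Equations (2.5), (2.8) and (2.7) now yield

$$\Delta F\sim-p\mu_{k-1},\qquad \Delta x_k^tQ_k\Delta x_k\sim p\mu_{k-1},\qquad\Delta F_q\sim-\tfrac12p\mu_{k-1}.$$

Consequently $\Delta F_l\sim-p\mu_{k-1}$. Since $\|\Delta x_k\|^2=O(\mu_{k-1}^2)$, (2.13) follows. □

By (2.13), the late steps also pass the Armijo test with any constant less than one.

The hypotheses of [16, Theorem 8] include $M_c<1\le\sqrt p$. The proof of Theorem 1(2) applies to every late iterate satisfying (1.3), however that iterate was produced. Under those hypotheses, therefore, every late step of the nonmonotone procedure is a descent step.

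## 3 Occurrence of the Maratos effect

The next theorem shows that the bound $\sqrt p$ cannot be improved and that strict complementarity cannot simply be omitted.

**Theorem 2** *Let $0<\tau<1$, let $\bar\mu>0$ be sufficiently small, and put $\mu=\bar\mu^{1+\tau}$.*

*(1) Let $p\ge0$, $M_c\ge\sqrt p$ and $\rho>1/2$. The problem*

$$\text{minimize }\ \tfrac12(u-1)^2+\sum_{i=1}^p\omega_i\quad\text{subject to}\quad v-u^2=0,\quad(u,v,\omega)\ge0$$

*has a regular solution $w^*$ with $p$ active bounds and positive definite reduced Hessian. There is an interior point $w=w^*+O(\bar\mu)$ with $\|r(w,\bar\mu)\|\le M_c\bar\mu$ at which the Newton step for $\mu$ increases $F(\cdot,\mu)$.*

*(2) Let $\rho>3/2$. The solution of*

$$\text{minimize }\ \tfrac12u^2\quad\text{subject to}\quad v-u^2-1=0,\quad(u,v)\ge0$$

*has one active bound, whose multiplier is zero. At the barrier KKT point for $\bar\mu$, the Newton step for $\mu$ increases $F(\cdot,\mu)$.*

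*Proof.* Differentiating $r(w(\mu),\mu)=0$ along a path of barrier KKT points gives $J(w(\mu))w'(\mu)=\hat e$. Hence, where $J$ is nonsingular, the Newton step for $\mu$ at $w(\bar\mu)$ is

$$\Delta w=(\mu-\bar\mu)w'(\bar\mu). \tag{3.1}$$

In both problems, the constraint value after such a step is $-(\Delta u)^2$.

(1) The solution is $u=v=1$, $\omega=0$, with $y^*=0$ and multiplier one for each $\omega_i$. The active gradients are independent. The Hessian of the Lagrangian is positive on the tangent direction $(1,2,0)$.

Give $u,v,y,z_u,z_v$ their values at the barrier KKT point for $\bar\mu$. Put $\omega_i=\mu$, with multiplier one. Then

$$\|r(w,\bar\mu)\|=\sqrt p\,(\bar\mu-\mu)\le M_c\bar\mu .$$

The Newton system decouples, $\Delta\omega=0$, and (3.1) holds for the other block. From $u(u-1)=3\bar\mu$ we get $u-1\sim3\bar\mu$ and $\Delta u\sim-3\bar\mu$. The barrier term changes by $O(\mu\bar\mu)$. Therefore

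$$\Delta F=\big(9\rho-\tfrac92+o(1)\big)\bar\mu^2>0 .$$

(2) The barrier KKT point satisfies $u^2=\bar\mu\,(1+2u^2/(1+u^2))$. Hence $u^2=\bar\mu+O(\bar\mu^2)$ is analytic in $\bar\mu$. The reduced barrier Hessian tends to $2$, so $J$ is nonsingular there. By (3.1), $\Delta u\sim-u/2$. The barrier term changes by $O(\mu)$, and thus

$$\Delta F=\big(\tfrac14\rho-\tfrac38+o(1)\big)\bar\mu>0 .\qquad\square$$

In part (1), Lemma 1 shows that the rejected point would have satisfied the stopping test for $\mu$. The single exceptional iteration allowed by Theorem 1(1) can thus be a true instance of the Maratos effect.

## 4 Problems without active bounds

The hypothesis $p\ge1$ can always be arranged. Add a variable $\omega\ge0$ and minimize $f(x)+\omega$. A regular KKT point of (1.1) becomes a regular KKT point with one more active bound, so Corollary 1 applies to the enlarged problem. The function that decreases is then the barrier-penalty function of the enlarged problem.

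Even without this device, a sequence of full Newton steps usually becomes monotone. Let Assumption R hold, and put

$$\dot w=(\dot x,\dot y,\dot z)=J(w^*)^{-1}\hat e,\qquad G^*=\nabla^2_xL(w^*),\qquad h=\big(\dot x^t\nabla^2g_i(x^*)\dot x\big)_{i=1}^m .$$

**Theorem 3** *Let Assumption R hold with $p=0$. Let interior points $w_k\to w^*$ satisfy $w_{k+1}=w_k+\Delta w_k$ for large $k$, with the rule (2.12) and $0<\tau_1<\min(1,\tau_2)$. If $h\ne0$ or $\dot x^tG^*\dot x>0$, then $F(x_{k+1},\mu_k)<F(x_k,\mu_k)$ for all large $k$.*

*Proof.* Lemma 1 gives $r_0(w_{k+1})=\mu_k\hat e+o(\mu_k)$. Hence $w_{k+1}=w^*+\mu_k(\dot w+o(1))$ and $\mu_{k+1}=o(\mu_k)$. It follows that

$$\Delta x_k=-\mu_{k-1}(\dot x+o(1)),\qquad g(x_{k+1})=\tfrac12\mu_{k-1}^2(h+o(1)).$$

Since $z^*=0$,

$$f(x)+\rho\|g(x)\|_1=f(x^*)+\tfrac12(x-x^*)^tG^*(x-x^*)+P(g(x))+o(\|x-x^*\|^2).$$

The barrier term changes by $O(\mu_k\mu_{k-1})$ in step $k$. Therefore

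$$\Delta F(x_k;\Delta x_k)=\tfrac12\mu_{k-1}^2\big(P(h)-\dot x^tG^*\dot x+o(1)\big)-P(g(x_k)).$$

If $h\ne0$, then $P(g(x_k))\sim\frac12\mu_{k-2}^2P(h)$ dominates the other terms. If $h=0$, the result follows from $\dot x^tG^*\dot x>0$ and $P\ge0$. □

When $p=0$, we have $A(x^*)\dot x=0$ and $G^*\dot x-A(x^*)^t\dot y=(X^*)^{-1}e$. Under the second order sufficient condition, Theorem 3 therefore covers every case except $\dot x=0$. That case occurs exactly when $x^*$ is also a stationary point of $\sum_i\log x_i$ subject to $g(x)=0$. We make no claim about it.

## 5 Degenerate problems

Without (R2), the remainder in Lemma 2 can be much larger than $\mu$. For example, if $f(x)=x^q$ on $x\ge0$ with an integer $q\ge3$, then $x(\mu)=(\mu/q)^{1/q}$. Nevertheless $f(x(\mu))=\mu/q$ is still proportional to $\mu$. We show that an estimate of this kind holds for analytic problems in general.

We use the curve selection lemma [10]. It states that if $S$ is a semianalytic set and $a$ is in its closure, there is a real analytic curve $\Gamma$ on $(-1,1)$ with $\Gamma(0)=a$ and $\Gamma(\sigma)\in S$ for $0<\sigma<1$. Finite unions of sets defined by finitely many analytic inequalities are semianalytic.

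**Lemma 4** *Let $f$ and $g$ be real analytic near $x^*$, let $p\ge1$, and let $M_c<\sqrt p$. There is $c>0$ such that*

$$c\mu\le\Phi(w):=f(x)-y^tg(x)-f(x^*)\le2p\mu$$

*whenever $0<\mu\le c$, $w$ is interior, $\|x-x^*\|\le c$, $\|y\|_\infty\le\rho$ and $\|r(w,\mu)\|\le M_c\mu$.*

*Proof.* Suppose that the assertion fails for $c=1/j$ at $(w^j,\mu^j)$, $j=1,2,\dots$. Along a subsequence $y^j$ converges. Since $r(w^j,\mu^j)\to0$, the vectors $z^j$ converge too, and $g(x^*)=0$. Call the limit $\bar w$, so that $\Phi(\bar w)=0$.

Let $S$ be the set of $(w,\mu,\beta)$, with $x$ near $x^*$, such that $x,z,\mu,\beta>0$, $\|r(w,\mu)\|^2\le M_c^2\mu^2$, and

$$\Phi(w)<\beta\mu\quad\text{or}\quad\Phi(w)>2p\mu. \tag{5.1}$$

This set is semianalytic, and its closure contains $(\bar w,0,0)$. Take an analytic curve $(w(\sigma),\mu(\sigma),\beta(\sigma))$ that starts at this point and lies in $S$ for $\sigma>0$.

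Let $\ell\ge1$ and $a_i\ge0$ be the orders of vanishing of $\mu(\sigma)$ and $x_i(\sigma)$ at $\sigma=0$. Then $a_i\ge1$ exactly when $i\in I^*$, and $x_i'/x_i=a_i/\sigma+O(1)$.

The function $v_i=x_iz_i/\mu$ is a quotient of analytic functions that is bounded for $\sigma>0$. It therefore extends analytically to $\sigma=0$, with $v_i(0)\ge0$. If $v_i(0)>0$, then $a_i\le\ell$, because $z_i$ is bounded. The residual bound also gives

$$0<p-\sqrt p\,M_c\le\sum_{i\in I^*}v_i(0)\le p+\sqrt p\,M_c<2p. \tag{5.2}$$

Along the curve, $x'$ and $y'$ are bounded near $\sigma=0$, while $\nabla_xL$ and $g$ are $O(\mu)$. Hence

$$\frac{d\Phi}{d\sigma}=z^tx'+(\nabla_xL)^tx'-g^ty'=\mu(\sigma)\Big(\frac1\sigma\sum_{i\in I^*}a_iv_i(0)+O(1)\Big).$$

Integrating from $0$, we obtain

$$\lim_{\sigma\downarrow0}\frac{\Phi(w(\sigma))}{\mu(\sigma)}=\sum_{i\in I^*}\frac{a_i}{\ell}\,v_i(0).$$

By (5.2), this limit lies in $(0,2p)$. Since $\beta(\sigma)\to0$, this contradicts (5.1). □

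**Theorem 4** *Let $f$ and $g$ be real analytic near $x^*$, let $p\ge1$, and let $M_c<\sqrt p$. Let $\{w_k\}$ be any sequence of interior points satisfying (1.3), with $\mu_k\downarrow0$ and the rule (2.12). Suppose that $x_k\to x^*$ and $\|y_k\|_\infty\le\rho$. Then there is $c'>0$ such that*

$$F(x_{k+1},\mu_k)\le F(x_k,\mu_k)-c'\mu_{k-1}$$

*for every sufficiently large $k$ with $x_{k+1}\ge(1-\gamma_k)x_k$.*

*Proof.* For each $k$,

$$f(x_k)+\rho\|g(x_k)\|_1=f(x^*)+\Phi(w_k)+\big(y_k^tg(x_k)+\rho\|g(x_k)\|_1\big).$$

The term in parentheses is nonnegative and is $O(\mu_{k-1})$. Apply the lower bound of Lemma 4 to $(w_k,\mu_{k-1})$ and the upper bound to $(w_{k+1},\mu_k)$. This gives

$$F(x_{k+1},\mu_k)-F(x_k,\mu_k)\le-c\mu_{k-1}+O(\mu_k)+n\mu_k\log\frac1{1-\gamma_k}.$$

By (2.12) and (1.5), the last two terms are $O(\varepsilon_k^{1+\tau_1}|\log\varepsilon_k|)=o(\mu_{k-1})$. □

With the step sizes (4.1) of [16], every step accepted by the nonmonotone procedure of Algorithm IPTR satisfies $x_{k+1}\ge(1-\gamma_k)x_k$. In a run covered by Theorem 4, only finitely many of these steps can increase $F$, however degenerate $x^*$ may be. The theorem concerns steps that pass the test (1.3). It does not assert that Newton steps pass this test on degenerate problems.

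## 6 Convergence to saddle points

Theorem 1 does not involve the signs of the eigenvalues of the reduced Hessian. In the setting of Corollary 1(1), the descent test and the ratio test therefore eventually succeed at saddle points just as they do at minimizers. By (2.13), so does a test of curvature along the full step, of the kind used in inertia-free methods [5].

It is well known that Newton's method can be attracted to saddle points. The following example shows that a monotone method can be led to one by an accurate solution of a convex first subproblem.

Let $x=(\omega,a,b)\in\mathbf R\times\mathbf R^N\times\mathbf R^N$ with $N\ge1$. For $c=(c_\omega,c_a,c_b)$, consider

$$\text{minimize }\ \omega-\tfrac12\|a-e\|^2+c^tx\quad\text{subject to}\quad a+b=2e,\quad x\ge0. \tag{6.1}$$

For small $c$ there is a regular KKT point $w^*(c)$ with

$$\omega=0,\qquad a=e+c_a-c_b,\qquad y=c_b,\qquad z=(1+c_\omega,0,0).$$

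It has $p=1$, and it is the strict *maximizer* of the objective on the face $\omega=0$. On the other hand, the barrier function is strictly convex on the feasible set when $\mu>1/2$, because $a_j^{-2}+(2-a_j)^{-2}\ge2$.

**Theorem 5** *Apply Algorithm M to (6.1) with $\rho>0$, $M_c<1$, $D=I$, $\delta_0\ge1$ and*

$$\mu_{-1}=\tfrac34,\qquad\mu_k=\min\{\tfrac12\mu_{k-1},\ \mu_{k-1}^{3/2}\},\qquad\gamma_k=1-\mu_k .$$

*There is $\bar\varepsilon>0$ such that, for every $c$ with $\|c\|\le\bar\varepsilon$ and every interior $w_0$ with $\|r(w_0,\mu_{-1})\|\le\bar\varepsilon$, all iterations are Newton iterations and $w_k\to w^*(c)$ with Q-order at least $3/2$.*

*Proof.* The matrices $J$ and $J_D$ do not depend on $c$, and $w^*(c)$ is continuous in $c$. Hence $\eta$ and the radius of $V$ in Theorem 1 can be chosen uniformly for small $c$. By (1.5) and $M_c<1$, condition (2.3) holds for all $k\ge K$, where $K$ does not depend on $c$ or $w_0$.

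First let $c=0$. The points $w(\mu)$ given by

$$x=(\mu,e,e),\qquad y=-\mu e,\qquad z=(1,\mu e,\mu e)$$

are barrier KKT points and tend to $w^*(0)$. Enlarge $K$ so that $w(\mu_{K-1})$ lies strictly inside $V$. The reduced barrier Hessian at $w(\mu)$, in the variables $(\omega,a)$, is $\mathrm{diag}(1/\mu,(2\mu-1)I)$. Since no $\mu_k$ equals $1/2$, each $J(w(\mu_k))$ is nonsingular. The path is affine, so by (3.1) the Newton step carries $w(\mu_{k-1})$ exactly to $w(\mu_k)$.

We check that this step passes every test strictly. The stopping test fails before the step, since $\sqrt n(\mu_{k-1}-\mu_k)>M_c\mu_k$. After the step the residual is zero, which also gives (2.2) strictly. We have $\|\Delta x\|<1$, $x+\Delta x>\mu_kx$ and

$$\Delta F=-\mu_k\psi(\mu_{k-1}/\mu_k)<0.$$

Both $\Delta x$ and $\Delta x_{SD}$ are parallel to the $\omega$-axis. On that axis the model is

$$\Big(1-\frac{\mu_k}{\mu_{k-1}}\Big)s+\frac{s^2}{2\mu_{k-1}},$$

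and its negative minimum is attained at $s=\mu_k-\mu_{k-1}$. Hence

$$\Delta F_q(x;\Delta x)<\tfrac12\min_{0\le\alpha\le1}\Delta F_q(x;\alpha\Delta x_{SD}).$$

All these quantities depend continuously on the current point and on $c$. Thus, for $(w_0,c)$ near $(w(3/4),0)$, the first $K$ iterations are Newton iterations and $w_K\in V$. Theorem 1(2) applies from then on. By (1.5), it gives

$$\|w_{k+1}-w^*(c)\|=O(\mu_{k-1}^{3/2})=O(\|w_k-w^*(c)\|^{3/2}).$$

It remains to show that $w_0\to w(3/4)$ whenever $c\to0$ and $r(w_0,3/4)\to0$. Along such a sequence, $z_\omega\to1$, $\omega\to3/4$ and $a+b\to2e$, so $x$ is bounded. For each $j$, one of $a_j,b_j$ is eventually at least $1/2$. Its multiplier is bounded by the complementarity equation. The two stationarity equations then bound $y_j$ and the other multiplier. Every accumulation point is therefore a barrier KKT point for $c=0$ and $\mu=3/4$. By strict convexity, it equals $w(3/4)$. □

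Thus a small linear perturbation of the objective does not remove the failure. Neither does a change of starting point, as long as the first barrier problem is solved to accuracy $\bar\varepsilon$.
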